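# PHASE RETRIEVAL FROM THREE HALF-SHIFT PATTERNS: A TWO-DIMENSIONAL COUNTEREXAMPLE AND SHORT PROOFS OF CORRECTED STATEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Lou, Ng and Zeng state that three structured illuminations with frequency shift $(1/2,1/2)$ determine a non-negative $n_1\times n_2$ image, provided that $n_1,n_2$ are coprime and two discrete Fourier transforms do not vanish. We show that this statement cannot be proved at full strength, because it is false for all coprime $n_1,n_2\ge 10$. We then give short proofs of three valid versions. In one dimension, two of the patterns determine every real signal up to sign. In two dimensions with coprime sides, the three patterns determine almost every non-negative image. Finally, if one pattern is replaced, recovery holds under exactly the original hypotheses and with the same number of measurements.

**Key words.** Phase Retrieval; Structured Illumination; Uniqueness; Counterexample

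**AMS subject classifications.** 42A15, 78A46, 94A12

## 1. Introduction.

A far-field detector records the modulus of the Fourier transform of an object but not its phase. One way to compensate is to illuminate the object with several known fields. Let $u(t_1,t_2)$, $0\le t_r<n_r$, be a real image, put $N=n_1n_2$, and define

$$(\mathscr Fu)(\omega)=\frac1{\sqrt N}\sum_t u(t)\,e^{-2\pi\mathbf i(\omega_1t_1/n_1+\omega_2t_2/n_2)},\qquad (D^su)(t)=e^{2\pi\mathbf i(s_1t_1/n_1+s_2t_2/n_2)}u(t).$$

The question is whether $u$ is determined by the $3N$ numbers

$$M(u)=\{|\mathscr Fu|,\ |\mathscr F(u+D^su)|,\ |\mathscr F(u-\mathbf iD^su)|\}. \tag{1.1}$$

Candès, Eldar, Strohmer and Voroninski [4, Theorems 3.1 and 3.3] introduced these measurements for integer $s$. Under coprimality and non-vanishing assumptions, they proved uniqueness up to a global phase by passing relative phases from one Fourier coefficient to the next. Alexeev *et al.* [1] developed a related method based on polarization. Beinert [3] treated non-integer shifts in one dimension, using about twice as many samples of each pattern. Chang, Lou, Ng and Zeng [5] proposed $s=(1/2,1/2)$ without oversampling, and their Theorem 2.2 asserts uniqueness for non-negative images under similar assumptions.

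This paper began as a search for a simpler proof of that theorem. **No proof of the full statement exists: it fails already for $10\times11$ images.** We are not aware of an earlier counterexample or correction. Besides the counterexample, we prove the one-dimensional case in a stronger form, and we repair the two-dimensional case in two ways: by adding a generic condition on the data, or by changing one pattern.

Section 2 states the results and proves the positive ones. Section 3 concludes, and the Appendix constructs the counterexample.

## 2. Theoretical analysis.

From now on $s=(1/2,1/2)$ and $D=D^s$. The statement in question is the following.

CLAIM 2.1 ([5, Theorem 2.2]). *Suppose that*

$$\gcd(n_1,n_2)=1,\qquad u\ge0,\qquad \mathscr Fu\text{ and }\mathscr FDu\text{ have no zero entry}. \tag{H}$$

*Then $M(u)$ determines $u$.*

The argument in [5] repeatedly solves for an entry $V$ of $\mathscr FDu$ from the corresponding entry $U$ of $\mathscr Fu$ and the moduli $|U+V|$, $|U-\mathbf iV|$. These data place $V$ on two circles, which generally meet twice. For $U=1$, for instance, both $V=1$ and $V=-1-2\mathbf i$ give the moduli $2$ and $\sqrt2$. For integer shifts the difficulty does not arise, because $|V|$ is then another entry of $|\mathscr Fu|$. Our first result shows that the gap cannot be filled.

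THEOREM 2.2. *Let $n_1,n_2\ge10$. There are distinct images $u_+,u_-$ with values in $(0,1)$ such that $M(u_+)=M(u_-)$ and none of $\mathscr Fu_\pm$, $\mathscr FDu_\pm$ has a zero entry. They are not related by a cyclic translation or reflection. In particular, Claim 2.1 is false for all coprime $n_1,n_2\ge10$.*

The complete proof is in the Appendix. It takes $u_\pm=p\pm\varepsilon q$, where the spectrum of $p$ lies on a cross around the frequency axes and that of $q$ lies on the complementary rectangle. The two spectra overlap only along their common border, where $u_+$ and $u_-$ select different intersection points of the circles.

In one dimension the claim is true. It needs neither the first pattern nor the non-vanishing assumption.

THEOREM 2.3. *Let $n_2=1$ and $n_1=n$. Among real signals, every $u\in\mathbb R^n$ is determined up to sign by $|\mathscr F(u+Du)|$ and $|\mathscr F(u-\mathbf iDu)|$. In particular, a non-negative signal is determined among non-negative signals.*

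*Proof.* Put $\theta=\pi/(2n)$. Up to constant factors, the two illuminated signals are $z_t=e^{\mathbf i\theta t}w_tu_t$, with $w_t=\cos\theta t$ and $w_t=\cos(\theta t-\pi/4)$ respectively. By Fourier inversion, $|\mathscr Fz|^2$ gives the cyclic autocorrelation

$$\sum_{t=0}^{n-1}z_{(t+m)\bmod n}\,\bar z_t=e^{\mathbf i\theta m}(R_m-\mathbf iR_{n-m}),\qquad R_m=\sum_{0\le t<n-m}w_tw_{t+m}u_tu_{t+m},$$

for $0\le m<n$. The $R_m$ are real, so they are all determined.

Suppose that real signals $u,v$ have the same data and that $X=uu^T-vv^T\ne0$. Take the largest $m\ge0$ for which some $X_{t,t+m}$ is nonzero. At most two entries on this diagonal are nonzero, since three would give an invertible triangular $3\times3$ submatrix, whereas $\operatorname{rank}X\le2$. Equality of $R_m$ for $u$ and $v$, for both weights, reads

$$\sum_t y_t=\sum_t\kappa_t\kappa_{t+m}\,y_t=0,$$

where $y_t=\cos(\theta t)\cos(\theta(t+m))X_{t,t+m}$ and $\kappa_t=1+\tan\theta t$. The numbers $\kappa_t\kappa_{t+m}$ increase strictly with $t$, so these equations have no solution with exactly one or two nonzero $y_t$. Hence $X=0$, that is, $v=\pm u$. □

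For two dimensions we place both transforms on one grid. Put $\theta_r=\pi/(2n_r)$, $\mathbf 1=(1,1)$, and

$$\hat u(a,b)=\sum_tu(t)\,e^{2\mathbf i(\theta_1at_1+\theta_2bt_2)},\qquad(a,b)\in\mathbb Z_{2n_1}\times\mathbb Z_{2n_2}.$$

Call a point *even* if both coordinates are even and *odd* if both are odd. These $2N$ points form a group $\Lambda$. For real $u$,

$$\sqrt N\,(\mathscr Fu)(\omega)=\hat u(-2\omega),\qquad\sqrt N\,(\mathscr FDu)(\omega)=\hat u(\mathbf 1-2\omega),\qquad\hat u(-k)=\overline{\hat u(k)}. \tag{2.1}$$

If $n_1,n_2$ are coprime, then $\mathbf 1$ has order $2N$ and generates $\Lambda$. Writing $f_\ell=\hat u(\ell\mathbf 1)$ for $\ell\in\mathbb Z_{2N}$, the data $M(u)$ become

$$\alpha_\ell=|f_{\ell-1}|^2,\qquad\beta_\ell=|f_{\ell-1}+f_\ell|^2,\qquad\gamma_\ell=|f_{\ell-1}-\mathbf if_\ell|^2\qquad(\ell\text{ odd}).$$

Set $S_\ell=\beta_\ell+\gamma_\ell$.

THEOREM 2.4. *Assume* (H). *Among non-negative images, $u$ is determined*

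(a) *by the $3N$ measurements $|\mathscr F(u-Du)|$, $|\mathscr F(u+Du)|$, $|\mathscr F(u-\mathbf iDu)|$;*

(b) *by the original measurements $M(u)$, provided that*

$$S_\ell\ne S_{-\ell}\quad\text{for every odd }\ell\in\mathbb Z_{2N}\setminus\{N\}. \tag{2.2}$$

*Proof.* Let $g_\ell=\overline{f_{\ell-1}}f_\ell$. It suffices to find $f_0$ and the $g_\ell$ with $\ell$ odd. Indeed, $g_{1-\ell}=g_\ell$ by (2.1), so every $g_\ell$ is then known. The recursion $f_\ell=g_\ell/\overline{f_{\ell-1}}$ gives $\mathscr Fu$, and hence $u$. With $T_\ell=|f_{\ell-1}|^2+|f_\ell|^2$, expanding the squares gives

$$2g_\ell=(\beta_\ell-T_\ell)+\mathbf i(\gamma_\ell-T_\ell)\qquad(\ell\text{ odd}). \tag{2.3}$$

(a) Here $2T_\ell=\beta_\ell+|f_{\ell-1}-f_\ell|^2$ is measured, so (2.3) gives $g_\ell$. Since $u\ge0$, we have $f_0\ge|f_1|$, and therefore $2f_0=\sqrt{T_1+2|g_1|}+\sqrt{T_1-2|g_1|}$.

(b) Here $f_0=\sqrt{\alpha_1}$, and by (2.3) it remains to find $\rho_\ell=|f_\ell|^2$ for odd $\ell$. Taking squared moduli in (2.3) gives

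$$\rho_\ell^2-S_\ell\rho_\ell+C_\ell=0,\qquad C_\ell=\tfrac12\big[(\beta_\ell-\alpha_\ell)^2+(\gamma_\ell-\alpha_\ell)^2\big].$$

Since $\rho_{-\ell}=\rho_\ell$, subtracting the equation for $-\ell$ yields $\rho_\ell=(C_\ell-C_{-\ell})/(S_\ell-S_{-\ell})$ for $\ell\ne N$. If $N$ is odd, the remaining value $\rho_N$ follows from Parseval's identity $\sum_{\ell\text{ odd}}\rho_\ell=\sum_{\ell\text{ odd}}\alpha_\ell$. □

Condition (2.2) can be checked from the data, and it excludes only a null set.

COROLLARY 2.5. *If $n_1,n_2$ are coprime, then Lebesgue almost every non-negative image $u$ is determined by $M(u)$ among non-negative images.*

*Proof.* We may assume $N>1$. Each $f_\ell$ is a nonzero linear form in $u$. It therefore suffices to show that none of the quadratic forms $S_\ell-S_{-\ell}$ in (2.2) vanishes identically.

Let $u$ equal $1$ at the origin and at the pixel with $t_r=\min(1,n_r-1)$, and $0$ elsewhere. The integer $m=t_1n_2+t_2n_1$ is coprime to $N$, and $0<m<N$. With $\vartheta=\pi m/(2N)$ we have $f_\ell=1+e^{2\mathbf i\ell\vartheta}$, so

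$$S_\ell=\text{const}+4(3\cos\vartheta+\sin\vartheta)\cos((2\ell-1)\vartheta).$$

Thus $S_\ell-S_{-\ell}=8(3\cos\vartheta+\sin\vartheta)\sin\vartheta\,\sin(\pi\ell m/N)$, which is nonzero unless $N$ divides $\ell$. □

REMARK 2.1. *The outermost-diagonal argument in Theorem 2.3 is that of Cubitt, Montanaro and Winter [7, Proposition 10]; Chen et al. [6] adapted it to the determination of pure quantum states. Theorem 2.4 uses polarization and phase propagation as in [4, 1, 3]. The idea of alternating between $\mathscr Fu$ and $\mathscr FDu$ by conjugate symmetry comes from [5]. What Theorem 2.4 adds is a way to obtain the missing quantity $T_\ell$. In the Appendix, the use of a pair $p\pm q$ is the standard device of [2], and (A.5) is the Coons–Gordon blending formula [8]. No result from these works is assumed in our proofs.*

## 3. Conclusion.

The uniqueness theorem of [5] holds in one dimension and fails for all coprime $n_1,n_2\ge10$. For any coprime sides it holds for almost every non-negative image, which is consistent with the experiments reported in [5]. It holds for every image satisfying (H) once $|\mathscr Fu|$ is replaced by $|\mathscr F(u-Du)|$. We have not decided Claim 2.1 for the sizes with $2\le\min(n_1,n_2)\le9$.

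## Appendix: Proof of Theorem 2.2.

*Proof.* Write $|a|$ for the distance from a residue $a$ to $0$, and call $\min(|a|,|b|)$ the *depth* of $(a,b)$. On $\Lambda$, the depth has the same parity as the point. Let $I=-I$ be the set of points of $\Lambda$ of depth at least $4$. Let $J$ be the set of odd points $j\notin I$ with $j+\mathbf 1\in I$. Explicitly,

$$J=\{(a,3):a\text{ odd},\ 3\le a\le2n_1-5\}\cup\{(3,b):b\text{ odd},\ 3\le b\le2n_2-5\}.$$

The points of $\Lambda$ of depth $3$ are those of $J\cup(-J)$ together with $\pm(3,-3)$. For $j\in J$, the point $j-\mathbf 1$ has depth $2$.

We shall construct real images $p,q$ with the following properties.

- **(P1)** $\hat p=0$ on $I$, and $\hat p(j-\mathbf 1)=-\hat p(j)$ for $j\in J$.
- **(P2)** $\hat q=0$ on $\Lambda\setminus(I\cup J\cup(-J))$, and $\hat q(j+\mathbf 1)=-\hat q(j)$ for $j\in J$.
- **(P3)** $\hat q(j)\overline{\hat p(j)}\in(1+\mathbf i)\mathbb R$ for $j\in J$.
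- **(P4)** $p>0$, $\hat p$ has no zero on $\Lambda\setminus I$, and $\hat q$ has no zero on $I$.

**Step 1. These properties give equal data.** By (P4), for small $\varepsilon>0$ the images $u_\pm=p\pm\varepsilon q$ are distinct and positive, and $\hat u_\pm$ have no zero on $\Lambda$. By (2.1), the measurements are, up to normalization,

$$|\hat u(k)|,\qquad|\hat u(k)+\hat u(j)|,\qquad|\hat u(k)-\mathbf i\hat u(j)|\qquad(k\text{ even},\ j=k+\mathbf 1).$$

For $u_\pm$, each has the form $|x\pm\varepsilon y|$, where $x$ comes from $p$ and $y$ from $q$. We must check that $\Re(y\bar x)=0$.

*Case $j\notin J\cup(-J)$.* If $j\in I$, then $j$ has depth at least $5$, so $k\in I$. If $k\in I$, then $j\in I$, since otherwise $-j\in J$. Hence either $\hat p$ vanishes at both points or $\hat q$ does, and $y\bar x=0$ for all three measurements.

*Case $j\in J$.* Here $\hat q(k)=0$ and $\hat p(k)+\hat p(j)=0$, which settles the first two measurements. For the third,

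$$y\bar x=(-\mathbf i\hat q(j))\,\overline{-(1+\mathbf i)\hat p(j)}=(1+\mathbf i)\,\hat q(j)\overline{\hat p(j)}\in(1+\mathbf i)^2\mathbb R=\mathbf i\mathbb R.$$

*Case $j\in-J$.* Here $k\in I$, so $\hat p(k)=0$. Conjugating (P2) and (P3) at $-j$ gives $\hat q(k)+\hat q(j)=0$ and $\hat q(j)\overline{\hat p(j)}\in(1-\mathbf i)\mathbb R$. The first two measurements are again settled. For the third,

$$y\bar x=-(1+\mathbf i)\hat q(j)\,\overline{-\mathbf i\hat p(j)}=(1-\mathbf i)\,\hat q(j)\overline{\hat p(j)}\in(1-\mathbf i)^2\mathbb R=\mathbf i\mathbb R.$$

Thus $M(u_+)=M(u_-)$.

**Step 2. Choice of phases on $J$.** Let $K_r(m)=\sum_{t=0}^{n_r-1}e^{2\mathbf i\theta_rmt}$ for $m\in\mathbb Z_{2n_r}$. Then $K_r(0)=n_r$, $K_r$ vanishes at the other even residues, and

$$K_r(m)=\frac{\mathbf ie^{-\mathbf i\theta_rm}}{\sin\theta_rm}\ne0\qquad(m\text{ odd}).$$

Put $c_1=e^{-\mathbf i(\theta_1+4\theta_2)}$ and $c_2=e^{-\mathbf i(4\theta_1+\theta_2)}$. For odd $m$, define the real line

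$$L_r(m)=c_rK_r(m)\mathbb R=\mathbf ic_re^{-\mathbf i\theta_rm}\mathbb R\subset\mathbb C.$$

The constants are chosen so that

$$L_1(3)=\mathbf ie^{-4\mathbf i(\theta_1+\theta_2)}\mathbb R=L_2(3),\qquad L_1(-5)=\mathbf ie^{4\mathbf i(\theta_1-\theta_2)}\mathbb R=\overline{L_2(-5)}. \tag{A.1}$$

For points of $J$, put $L(a,3)=L_1(a)$ and $L(3,b)=L_2(b)$. The definitions agree at $(3,3)$. We shall obtain (P3) by arranging

$$\hat p(j)\in(1-\mathbf i)L(j),\qquad\hat q(j)\in L(j)\qquad(j\in J). \tag{A.2}$$

**Step 3. Construction of $p$.** The image $e_{\mu,\nu}(t)=e^{-2\mathbf i(\theta_1\mu t_1+\theta_2\nu t_2)}$ has transform $K_1(a-\mu)K_2(b-\nu)$. When $\mu+\nu$ is odd, this is nonzero at $(a,b)\in\Lambda$ exactly when $a=\mu$ or $b=\nu$. Define

$$p_1=\frac2{n_2}\Re\big[(1-\mathbf i)c_1(e_{0,3}-e_{-1,2})\big],\qquad p_2=\frac2{n_1}\Re\big[(1-\mathbf i)c_2(e_{3,0}-e_{2,-1})\big].$$

Among the points of $\Lambda$ of depth at least $2$, the transform $\hat p_1$ is nonzero exactly where $|b|\in\{2,3\}$. At such points,

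$$\hat p_1(a,3)=(1-\mathbf i)c_1K_1(a),\qquad\hat p_1(a,2)=-(1-\mathbf i)c_1K_1(a+1).$$

Hence $p_1$ satisfies (P1) and the first half of (A.2). For $j=(a,3)\in J$ this follows from the display, and for the other $j\in J$ both $\hat p_1(j)$ and $\hat p_1(j-\mathbf 1)$ vanish. The same holds for $p_2$ with the coordinates exchanged.

The real and imaginary parts of $e_{1,0}$ and $e_{0,1}$ also satisfy these conditions, because their transforms vanish on $\Lambda$ at depth at least $2$. Their complex span contains $e_{\pm1,0}$ and $e_{0,\pm1}$. So at each point of $\Lambda$ of depth at most $1$, one of their four transforms is nonzero.

Let $\mathcal P$ be the real span of these six images. For each $k\in\Lambda\setminus I$, we have shown that $\hat p(k)=0$ defines a proper subspace of $\mathcal P$. Moreover, $\mathcal P$ contains the positive image

$$p_0(t)=\sin\frac{\pi(t_1+1/3)}{n_1}+\sin\frac{\pi(t_2+1/3)}{n_2}.$$

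The complement of finitely many proper subspaces is dense. We can therefore choose $p\in\mathcal P$ arbitrarily close to $p_0$, hence positive, with $\hat p$ nowhere zero on $\Lambda\setminus I$.

**Step 4. Construction of $q$.** Let $Z=\{-4,-3,-2,-1,0,1,2,4\}$ and $\sigma_r(m)=\sin\theta_rm$. For real $x_r,y_r$, put

$$G_r(m)=c_re^{\mathbf i(n_r-1)\theta_rm}\,\big[x_r\sigma_r(m+5)+y_r\sigma_r(m-3)\big]\,\sigma_r(m)^{n_r-10}\prod_{z\in Z}\sigma_r(m-z).$$

Each term contains $n_r-1$ sine factors, so $G_r$ is a polynomial of degree less than $n_r$ in $e^{2\mathbf i\theta_rm}$. It vanishes on $Z$. For odd $m$ we have $e^{\mathbf in_r\theta_rm}=\pm\mathbf i$, and so $G_r(m)\in L_r(m)$.

The values $G_r(3)$ and $G_r(-5)$ are nonzero constant multiples of $x_r$ and $y_r$ respectively. By (A.1), the equations

$$G_1(3)=G_2(3),\qquad\overline{G_1(-5)}=G_2(-5) \tag{A.3}$$

therefore define a real-linear bijection between the pairs $(x_1,y_1)$ and $(x_2,y_2)$. We impose (A.3).

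Now prescribe values $W$ on the eighteen lines $|a|\le4$ and $|b|\le4$ of the full grid $\mathbb Z_{2n_1}\times\mathbb Z_{2n_2}$:

$$\begin{aligned}
&W(a,b)=0\ \ (|a|\le2),&&W(3,b)=G_2(b),&&W(4,b)=-G_2(b-1),\\
&W(a,b)=0\ \ (|b|\le2),&&W(a,3)=G_1(a),&&W(a,4)=-G_1(a-1).
\end{aligned} \tag{A.4}$$

Each row is extended to the lines with coordinate $-3$ or $-4$ by $W(-k)=\overline{W(k)}$.

The two rows agree at all crossings $|a|,|b|\le4$. Indeed, since $G_r=0$ on $Z$, both give zero except possibly at $\pm(3,3)$, $\pm(4,4)$ and $\pm(4,-4)$. There they agree by (A.3):

| point | first row | second row |
|---|---|---|
| $(3,3)$ | $G_2(3)$ | $G_1(3)$ |
| $(4,4)$ | $-G_2(3)$ | $-G_1(3)$ |
| $(4,-4)$ | $-G_2(-5)$ | $-\overline{G_1(-5)}$ |

For $|\mu|\le4$, let $\lambda^r_\mu(m)$ be the Lagrange polynomial of degree $8$ in $e^{2\mathbf i\theta_rm}$ that equals $\delta_{m\mu}$ for $|m|\le4$. The function

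$$\sum_\mu\lambda^1_\mu(a)W(\mu,b)+\sum_\nu\lambda^2_\nu(b)W(a,\nu)-\sum_{\mu,\nu}\lambda^1_\mu(a)\lambda^2_\nu(b)W(\mu,\nu) \tag{A.5}$$

equals $W$ on all eighteen lines. It is a polynomial of degree less than $n_1$ in $e^{2\mathbf i\theta_1a}$ and less than $n_2$ in $e^{2\mathbf i\theta_2b}$, so it is the transform of a complex $n_1\times n_2$ image. Since $W(-k)=\overline{W(k)}$, the transform of the real part of this image also equals $W$ on those lines.

Let $\mathcal Q$ be the real vector space of real images whose transforms equal $W$ on the eighteen lines, for some parameters satisfying (A.3). We have just shown that all such parameters occur. Every $q\in\mathcal Q$ satisfies (P2) and the second half of (A.2), by (A.4) and the identity $W(3,-3)=G_2(-3)=0$.

It remains to show that, for each $k\in I$, some $q\in\mathcal Q$ has $\hat q(k)\ne0$.

- If $k$ has depth $4$, then up to sign it is $(4,b)$ or $(a,4)$. Up to conjugation, $\hat q(k)=-G_r(m)$ for some $r$ and some odd $m$ with $3\le m\le2n_r-5$. Such an $m$ is not in $Z$ modulo $2n_r$, and $\sigma_r(m+5)$ and $\sigma_r(m-3)$ are not both zero. So $G_r(m)\ne0$ for suitable $(x_r,y_r)$.
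- If $k$ has depth at least $5$, use the image with transform
$$\prod_{z=-4}^{4}\big(e^{2\mathbf i\theta_1a}-e^{2\mathbf i\theta_1z}\big)\big(e^{2\mathbf i\theta_2b}-e^{2\mathbf i\theta_2z}\big).$$
This polynomial has real coefficients and degree $9<n_r$ in each variable, and it vanishes exactly on the eighteen lines. The image thus lies in $\mathcal Q$, with all parameters zero, and its transform is nonzero at $k$.

Avoiding finitely many proper subspaces of $\mathcal Q$, we obtain $q$ with $\hat q$ nowhere zero on $I$. This establishes (P1)–(P4).

**Step 5. The ambiguity is not a trivial one.** Each of the two summands of $p_0$ is an injective function of its variable. Summing over the other variable shows that $p_0\circ\tau\ne p_0$ for every non-identity map $\tau(t)=(\tau_1\pm t_1,\tau_2\pm t_2)$, taken modulo $(n_1,n_2)$. There are finitely many such maps. If $p$ is close enough to $p_0$ and $\varepsilon$ is small enough, none of them carries $u_+$ to $u_-$. Finally, multiplying both images by a small positive constant puts their values in $(0,1)$. □
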